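# Neuron Selection for Deep ReLU Networks with Depth-Independent Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a logarithmic factor, how wide a ReLU network of depth $L$ must be to fit $n$ points with nearly the smallest weights available at infinite width. Exact optimality is known to require order $n^2$ neurons per layer in the worst case. We show that $O(n\log n/\epsilon)$ neurons per layer keep the product of the Frobenius norms of the layers, and hence the normalized margin, within a factor $1+\epsilon$ of the optimum. The bound holds for every depth and every dataset, and the training outputs are preserved exactly. We also show that $\Omega(\min\{n^2,n/\epsilon\})$ neurons are necessary at every depth. It follows that the worst-case relative increase in the weight-decay penalty caused by a width limit $m$ is $n/(mL)$, up to a factor $\log n$, for widths between order $n$ and order $n^2$.

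## 1 Introduction

Weight decay is a standard regularizer for neural networks. For ReLU networks, minimizing it is equivalent to minimizing the product of the Frobenius norms of the layers. This product also normalizes the classification margin and controls norm-based generalization bounds (Golowich et al., 2018; Wei et al., 2019).

Adding neurons can only lower the optimal norm, and eventually it stops doing so. Jacot et al. (2022) proved that this plateau is reached with $n(n+1)$ neurons per layer on $n$ training points, and gave an example that needs $n^2/4$. In their experiments the loss flattens far earlier. This leaves open how many neurons are needed to come close to the optimum, and how that number depends on depth.

Depth is the main obstacle. A hidden layer can be narrowed by selecting and rescaling some of its neurons, at the price of a small factor in the norm. These factors multiply across layers, so at a fixed width the resulting guarantee on the margin decays exponentially with depth.

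We show that this decay can be avoided. We select neurons so that the price of each layer is proportional to the distance of its outgoing matrix from rank one. In a nearly optimal network these distances sum to $O(\log n)$, however many layers there are.

## 2 Our Contributions

Let $\Phi_{L,m}$ be the infimum of the product of Frobenius norms over networks of depth $L$ and width at most $m$ that interpolate a given dataset. Biases are not penalized. We study
$$\Gamma(n,L,m)=\sup\ \log\frac{\Phi_{L,m}}{\Phi_{L,\infty}},$$
where the supremum is over datasets of at most $n$ points, with any input and output dimensions. We prove that for absolute constants $c,C>0$, every $L\ge2$ and $Cn\le m\le cn^2$,
$$c\,\frac nm\ \le\ \Gamma(n,L,m)\ \le\ C\,\frac nm\,\min\{L,\log n\}.$$

The upper bound (Theorem 2) comes from a pruning theorem that applies to any network (Theorem 1). The lower bound (Theorem 3) holds against all narrow networks, whether or not they arise by pruning, and its constant does not depend on depth.

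For **classification**, width $O(n\log n/\epsilon)$ attains the infinite-width normalized margin within a factor $1+\epsilon$, at every depth. For **weight decay**, the width needed for a $(1+\epsilon)$-optimal penalty is, up to a factor $O(\min\{L,\log n\})$,
$$n+\min\Big\{n^2,\ \frac{n}{\epsilon L}\Big\}.$$
We do not know whether the logarithmic factor is necessary.

## 3 Background and Related Work

### 3.1 Notation

We write $|v|$ for the Euclidean norm, $\|A\|_2$ and $\|A\|_F$ for the spectral and Frobenius norms, and $A^+$ for the pseudoinverse. The $e_i$ are standard basis vectors, and $\sigma(t)=\max\{t,0\}$ acts entrywise. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.2 Weight Decay Basics

A network of depth $L\ge2$ computes
$$h_0=x,\qquad h_\ell=\sigma(W_\ell h_{\ell-1}+b_\ell)\quad(1\le\ell<L),\qquad f(x)=W_Lh_{L-1}+b_L.$$
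Its width is the size of its largest hidden layer. Its norm is $\Phi=\prod_\ell\|W_\ell\|_F$, and its weight-decay penalty is $\sum_\ell\|W_\ell\|_F^2$.

A dataset consists of distinct inputs $x_1,\dots,x_n$ and vector labels $y_1,\dots,y_n$ that are not all equal. Put
$$\Lambda=\max_{i\ne j}\frac{|y_i-y_j|}{|x_i-x_j|}>0.$$
Since $\sigma$ is $1$-Lipschitz, every interpolating network satisfies
$$\Lambda\le\prod_\ell\|W_\ell\|_2\le\Phi. \tag{1}$$
We write $\Phi_{L,\infty}=\inf_m\Phi_{L,m}$, and set $\Phi_{L,m}=\infty$ if no network of width $m$ interpolates.

Let $a_1,\dots,a_L>0$ have product $1$. Multiplying $W_\ell$ by $a_\ell$ and $b_\ell$ by $a_1\cdots a_\ell$ changes neither $f$ nor $\Phi$. By the AM–GM inequality, the infimum of the penalty over interpolating networks of width at most $m$ is therefore
$$R_{L,m}=L\,\Phi_{L,m}^{2/L}. \tag{2}$$

### 3.3 Neuron Sampling Formalism

Fix a hidden layer $\ell$ with $N$ neurons. Let $H\in\mathbb R^{N\times n}$ hold its activations on the training inputs, with the mean of each row subtracted. Its rank $\rho$ satisfies $1\le\rho\le n-1$, since the outputs are not all equal.

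Let $U\in\mathbb R^{N\times\rho}$ be an orthonormal basis of the column space of $H$, with rows $u_j^T$. Let $c_j$ be the squared norm of row $j$ of $W_\ell$, and let $V=W_{\ell+1}U$.

Take weights $s\in\mathbb R_{\ge0}^N$ for which $M=\sum_js_ju_ju_j^T$ is invertible, and put $S=\mathrm{diag}(s)$. Multiply the incoming weights and the bias of neuron $j$ by $\sqrt{s_j}$, and replace $W_{\ell+1}$ by
$$W'_{\ell+1}=VM^{-1}U^TS^{1/2}.$$
The centered activations become $S^{1/2}H$. As $H=UU^TH$,
$$W'_{\ell+1}S^{1/2}H=VU^TH=W_{\ell+1}H.$$
Thus the input to the next layer changes by the same vector at every training point, and we absorb this vector into $b_{\ell+1}$. Neurons with $s_j=0$ are deleted. All later layers take their original values on the training set, and the two modified matrices satisfy
$$\|W'_\ell\|_F^2=\sum_js_jc_j,\qquad \|W'_{\ell+1}\|_F^2=\mathrm{Tr}(VM^{-1}V^T). \tag{3}$$

### 3.4 Related Work

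The closest results are those of Jacot et al. (2022), described above, and of Shenouda et al. (2024). The latter prove a quadratic representer theorem for vector-valued networks, allow unpenalized biases, and refine the width bound using the ranks of the representations. Both papers concern exact optimality. Wei et al. (2019) show that the maximum normalized margin is nondecreasing in the width, and that $n+1$ neurons attain it for binary classification at depth two.

Batson et al. (2009) constructed spectral sparsifiers of linear size. Paul and Drineas (2016) apply them to the left singular vectors of a data matrix to select features for ridge regression. Section 3.3 performs this kind of selection on a hidden layer. Applied to every layer, that sparsifier gives $\Gamma=O(L\sqrt{n/m})$. Rounding methods for A-optimal design (Nikolov et al., 2019) lose only a factor $1+O(n/m)$ in a trace such as (3), but that factor is still paid once per layer.

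Reis and Rothvoss (2020) derived sparsifiers from partial colorings. Jambulapati et al. (2024) and Lau et al. (2025) used this approach to preserve additional linear constraints. Lemma 1 below is a result of that known type, and we include a short proof.

Golowich et al. (2018) observed that a bound on the ratio of the Frobenius and spectral products forces layers to be close to rank one. Timor et al. (2023) applied this idea to minimum-norm ReLU networks. Interpolation through a one-dimensional bottleneck appears in Jacot (2023). We use both ideas. The bipartite graph in our lower bound plays a role similar to the one in the quadratic example of Jacot et al. (2022).

## 4 Our Main Tools

### 4.1 Spectral Sparsification under Linear Constraints

**Lemma 1.** *Let $u_1,\dots,u_N\in\mathbb R^\rho$ satisfy $\sum_ju_ju_j^T=I$, and let $A\in\mathbb R^{q\times N}$. If $m\ge\max\{2^{18}\rho,8q\}$, there is $s\in\mathbb R^N_{\ge0}$ with at most $m$ nonzero entries such that $As=A\mathbf 1$ and*
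$$\Big\|\sum_js_ju_ju_j^T-I\Big\|_2\le256\sqrt{\rho/m}\le\tfrac12.$$

*Proof.* If $N\le m$, take $s=\mathbf 1$. Otherwise we first remove a quarter of the vectors. Put $\theta=17\sqrt{\rho/N}$ and $X=\sum_jx_ju_ju_j^T$. Maximize
$$F(x)=\frac\rho N|x|^2+\log\det(I-X^2/\theta^2)$$
over $x\in[-1,1]^N$ with $Ax=0$ and $\|X\|_2<\theta$. A maximizer $x$ exists because $F(0)=0$ and $F\to-\infty$ as $\|X\|_2\to\theta$.

Shrinking $x$ is feasible, so the derivative of $F(tx)$ at $t=1$ is nonnegative. This gives
$$\mathrm{Tr}\big(X^2(\theta^2I-X^2)^{-1}\big)\le\frac\rho N|x|^2\le\rho.$$
Put $B_\pm=(\theta I\pm X)^{-1}$ and $\beta_j=u_j^T(B_++B_-)u_j$. Then
$$\sum_j\beta_j=2\theta\,\mathrm{Tr}\big((\theta^2I-X^2)^{-1}\big)\le4\rho/\theta.$$

The second derivative of $F$ in a direction $z$ is $2(\rho/N)|z|^2-\mathcal H(z)$, where
$$\mathcal H(z)=\mathrm{Tr}(B_+ZB_+Z)+\mathrm{Tr}(B_-ZB_-Z),\qquad Z=\sum_jz_ju_ju_j^T.$$
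The form $\mathcal H$ is positive semidefinite, and $\mathcal H(e_j)\le\beta_j^2$.

Suppose that more than $N/2$ coordinates of $x$ lie in $(-1,1)$. At most $N/4$ indices have $\beta_j>16\rho/(\theta N)$. Removing them leaves a set $J$ of more than $N/4$ interior coordinates. The vectors in $\ker A$ supported on $J$ form a space of dimension at least $|J|-N/8\ge|J|/2$. The trace of $\mathcal H$ on this space is at most $\sum_{j\in J}\beta_j^2$. Hence the space contains a unit vector $z$ with
$$\mathcal H(z)\le\frac{512\rho^2}{\theta^2N^2}=\frac{512}{289}\cdot\frac\rho N<\frac{2\rho}N.$$
Small moves along both $z$ and $-z$ are feasible, which contradicts maximality.

So at least $N/2$ coordinates equal $\pm1$. After replacing $x$ by $-x$ if necessary, at least $N/4$ equal $-1$. The weights $1+x_j$ satisfy the constraints, have support at most $3N/4$, and give a matrix between $(1-\theta)I$ and $(1+\theta)I$.

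We repeat this while the support exceeds $m$. If the current weights are $s$ and the current matrix is $M$, we use the vectors $\sqrt{s_j}M^{-1/2}u_j$ on the support and the constraints $A\,\mathrm{diag}(s)x=0$. The new weights are $s_j(1+x_j)$. The support sizes decrease geometrically, so the values of $\theta$ sum to at most
$$T=\frac{17\sqrt{\rho/m}}{1-\sqrt{3/4}}\le127\sqrt{\rho/m}<\tfrac14.$$
The final matrix lies between $(1-T)I$ and $e^TI\preceq(1+2T)I$. ∎

We now choose the constraints so that the first-order error vanishes and the top singular direction of $V$ incurs no error at all.

**Lemma 2.** *Let the $u_j$ be as in Lemma 1, let $c_1,\dots,c_N$ be real, and let $V$ have $\rho$ columns. If $m\ge2^{18}\rho$, there is $s\ge0$ with at most $m$ nonzero entries such that $\sum_js_jc_j=\sum_jc_j$, the matrix $M=\sum_js_ju_ju_j^T$ is invertible, and*
$$\mathrm{Tr}(VM^{-1}V^T)\le\|V\|_F^2+2^{17}\frac\rho m\big(\|V\|_F^2-\|V\|_2^2\big).$$

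*Proof.* Let $v$ be a top right singular vector of $V$, and write $E=M-I$. Apply Lemma 1 with the $\rho+2$ linear constraints
$$\sum_j(s_j-1)c_j=0,\qquad\mathrm{Tr}(VEV^T)=0,\qquad Ev=0.$$
We have $M^{-1}=I-E+EM^{-1}E$ and $M^{-1}\preceq2I$. Therefore
$$\mathrm{Tr}(VM^{-1}V^T)\le\|V\|_F^2+2\|VE\|_F^2.$$
Since $VE=V(I-vv^T)E$, the last term is at most $2\|E\|_2^2(\|V\|_F^2-\|V\|_2^2)$. ∎

### 4.2 A Subspace with Few Sign Vectors

The lower bound needs a subspace of proportional dimension whose only nearly flat vectors lie close to its generators.

**Lemma 3.** *There are absolute constants $K\in\mathbb N$ and $C_0$ with the following property. For every $r\ge1$ and $k=Kr$, there is $\Xi\in\{\pm1\}^{k\times r}$, with columns $\xi_1,\dots,\xi_r$, such that:*

1. *all singular values of $\Xi$ lie in $[\sqrt k/2,\,2\sqrt k]$;*
2. *every $v$ in the column space of $\Xi$ satisfies*
$$\mathrm{dist}(v,\{\pm\xi_1,\dots,\pm\xi_r\})\le C_0\,\mathrm{dist}(v,\{\pm1\}^k).$$

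*Proof.* Choose independent uniform signs. With probability at least $1-2e^{-ct^2}$, all singular values are within $C\sqrt r+t$ of $\sqrt k$ (Vershynin, 2012, Theorem 5.39). So property 1 holds with probability at least $3/4$ for large $K$.

For $u\in\mathbb R^r$ define
$$d(u)=\mathrm{dist}(u,\{\pm e_a\}_a),\qquad D(u)=\mathrm{dist}(\Xi u,\{\pm1\}^k)=\Big(\sum_i(|(\Xi u)_i|-1)^2\Big)^{1/2}.$$

*A fixed vector.* Suppose $1/4\le|u|\le4$. Let $u_a$ be a coordinate of largest magnitude, and put $w^2=|u|^2-u_a^2$ with $w\ge0$. For a random row $\zeta$, let $Q=\langle\zeta,u\rangle^2-1$. Then
$$\mathbb EQ^2=(|u|^2-1)^2+2\Big(|u|^4-\sum_bu_b^4\Big)\ge(|u|^2-1)^2+w^2/8.$$
Also $\big||u_a|-1\big|\le\big||u|^2-1\big|+w$, so
$$d(u)^2\le2(|u|^2-1)^2+3w^2\le24\,\mathbb EQ^2.$$

A polynomial of degree two in independent signs satisfies $\mathbb EQ^4\le81(\mathbb EQ^2)^2$ (Bonami's lemma; O'Donnell, 2014, Chapter 9). By the Paley–Zygmund inequality, $Q^2\ge\mathbb EQ^2/2$ with probability at least $1/324$. By Chebyshev's inequality, $|\langle\zeta,u\rangle|>127$ with probability less than $1/1000$. Hence, with probability at least $1/500$,
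$$\big||\langle\zeta,u\rangle|-1\big|=\frac{|Q|}{|\langle\zeta,u\rangle|+1}\ge\frac{d(u)}{900}.$$
A Chernoff bound over the rows now gives, for an absolute constant $c_1>0$,
$$\Pr\big[D(u)<c_1\sqrt k\,d(u)\big]\le e^{-k/4000}. \tag{4}$$

*A net.* Consider all $u$ with $1/4\le|u|\le4$ and $d(u)>r^{-1/2}$. Partition them according to a nearest point $\pm e_a$ and the power of two $t$ with $t/2<d(u)\le t$. There are $O(r\log(2r))$ classes. Each contains a $(c_1t/8)$-net of itself of size at most $(1+16/c_1)^r$. For large $K$, with probability at least $3/4$, no net point suffers the event in (4).

Fix $\Xi$ for which this and property 1 hold. The function $D$ is $2\sqrt k$-Lipschitz, so every $u$ in a class satisfies
$$D(u)\ge c_1\sqrt k\,t/2-c_1\sqrt k\,t/4\ge c_1\sqrt k\,d(u)/4.$$
Since $\mathrm{dist}(\Xi u,\{\pm\xi_a\}_a)\le2\sqrt k\,d(u)$, property 2 holds for these $u$.

*The remaining vectors.* If $d(u)\le r^{-1/2}$, each coordinate of $\Xi u$ is within $1$ of the corresponding coordinate of some $\pm\xi_a$. That vector is then a nearest sign vector, and property 2 holds with constant $1$.

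If $|u|\notin[1/4,4]$, then $v=\Xi u$ has $|v|\notin[\sqrt k/2,2\sqrt k]$. In this case $|v|+\sqrt k\le3\big||v|-\sqrt k\big|$, and property 2 holds with constant $3$. ∎

## 5 Theory

We start with two lemmas. The first shows that the optimal norm exceeds $\Lambda$ by at most a polynomial factor, at any depth. The second is the geometric core of the lower bound.

**Lemma 4.** *For every dataset of $n\ge2$ points and every $L\ge2$, some interpolating network of depth $L$ and width at most $n-1$ has $\Phi\le n^6\Lambda$.*

*Proof.* Let $g$ be a standard Gaussian vector in the span of the differences $x_i-x_j$. The probability that $|\langle g,x_i-x_j\rangle|<|x_i-x_j|/n^2$ for some pair is at most $0.4$. The probability that $|g|^2>2n$ is at most $1/2$. So there is a unit vector $w$ with
$$|\langle w,x_i-x_j\rangle|\ge\frac{|x_i-x_j|}{\sqrt2\,n^{5/2}}\qquad\text{for all }i,j.$$

Order the points so that $t_i=\langle w,x_i\rangle$ increases. Put $\kappa_0=0$ and $\kappa_i=(y_{i+1}-y_i)/(t_{i+1}-t_i)$, so that $|\kappa_i|\le\sqrt2\,n^{5/2}\Lambda$. The function
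$$y_1+\sum_{i=1}^{n-1}(\kappa_i-\kappa_{i-1})\,\sigma(\langle w,x\rangle-t_i)$$
interpolates the data.

Let each of the first $L-2$ hidden layers carry $\sigma(\langle w,x\rangle-t_1)$ in one neuron. These layers have Frobenius norm $1$. In the last hidden layer, give neuron $i$ incoming and outgoing weights of norm $|\kappa_i-\kappa_{i-1}|^{1/2}$. Then
$$\Phi=\sum_i|\kappa_i-\kappa_{i-1}|\le3n^{7/2}\Lambda\le n^6\Lambda.\qquad∎$$

For the next lemma, take $\Xi$ from Lemma 3 and put $q=2k$. Let $\mathcal E\subset\mathbb R^q$ be the direct sum of two copies of the column space of $\Xi$. Let $G\subseteq[r]\times[r]$ be the edge set of a $\Delta$-regular bipartite graph, where $1\le\Delta\le r$. For $e=(a,b)\in G$ define
$$z_e=(\xi_a,\xi_b)\in\{\pm1\}^q,\qquad\hat z_e=z_e/\sqrt q,\qquad Y=\frac1{|G|}\sum_{e\in G}\hat z_ez_e^T. \tag{5}$$
In this representation the left factors $\hat z_e/|G|$ have total length $1$. Representations with few terms must have greater total length.

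**Lemma 5.** *Suppose $Y=\sum_{j=1}^mv_jg_j^T$ with $v_j\in\mathcal E$, $g_j\in[-1,1]^q$ and $m\le|G|/2$. Then $\sum_j|v_j|\ge1+c/\Delta$.*

*Proof.* Discard terms with $v_j=0$. Put $p_j=|v_j|$, $\hat v_j=v_j/p_j$ and $\hat g_j=g_j/\sqrt q$, so that $|\hat g_j|\le1$. Then
$$\frac1{|G|}\sum_{e\in G}\hat z_e\hat z_e^T=\sum_jp_j\hat v_j\hat g_j^T. \tag{6}$$
Let $\delta_j=1-\langle\hat v_j,\hat g_j\rangle\ge0$. Taking traces in (6) gives
$$\delta:=\sum_jp_j-1=\sum_jp_j\delta_j.$$

We have $|\hat v_j-\hat g_j|^2\le2\delta_j$. The unit vector $\mathrm{sign}(\hat v_j)/\sqrt q$, with $\mathrm{sign}(0)=1$, has inner product at least $1-\delta_j$ with $\hat v_j$. It is therefore also within $\sqrt{2\delta_j}$ of $\hat v_j$. Apply Lemma 3 to both halves of $\sqrt q\,\hat v_j$. We obtain vectors $w_j=(\pm\xi_{a_j},\pm\xi_{b_j})/\sqrt q$ with
$$|\hat v_j-w_j|\le C\sqrt{\delta_j},\qquad|\hat g_j-w_j|\le C\sqrt{\delta_j}. \tag{7}$$

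Let $G'$ consist of the edges of $G$ that are not among the pairs $(a_j,b_j)$. Then $|G'|\ge|G|/2$. Let $A\in\{0,1\}^{r\times r}$ be its biadjacency matrix. The rows and columns of $A$ have norm at most $\sqrt\Delta$, and $\|A\|_2\le\Delta$.

Write $v^{(1)},v^{(2)}$ for the two halves of $v\in\mathbb R^q$, and define the bilinear form
$$T(v,v')=q\,(\Xi^+v^{(1)})^TA\,(\Xi^+v'^{(2)}).$$
Then $T(\hat z_e,\hat z_e)=\mathbf 1[e\in G']$ and $T(w_j,w_j)=0$. Since $\sqrt q\,\|\Xi^+\|_2\le3$,
$$|T(w_j,v)|,\ |T(v,w_j)|\le3\sqrt\Delta\,|v|,\qquad|T(v,v')|\le9\Delta|v||v'|.$$

Apply $T$ to both sides of (6), and expand around $w_j$ using (7). By the Cauchy–Schwarz inequality,
$$\frac12\le\sum_jp_jT(\hat v_j,\hat g_j)\le C\sum_jp_j\big(\sqrt{\Delta\delta_j}+\Delta\delta_j\big)\le C\big(\sqrt{\Delta\delta(1+\delta)}+\Delta\delta\big).$$
This forces $\delta\ge c/\Delta$. ∎

### 5.1 Our Main Theorems on Sufficient Width

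The first theorem applies to any network. The cost of pruning depends on how far its layers are from rank one, as measured by
$$\tau_\ell=1-\|W_\ell\|_2^2/\|W_\ell\|_F^2.$$

**Theorem 1.** *Consider an interpolating network of depth $L$ and norm $\Phi$. Suppose that the centered activation matrix of each hidden layer has rank at most $\rho$, and let $m\ge2^{18}\rho$. One can keep at most $m$ neurons in each hidden layer and adjust the weights and biases so that the training outputs are unchanged and the new norm satisfies*
$$\Phi'\le\Phi\exp\Big(2^{16}\frac\rho m\sum_{\ell=2}^L\tau_\ell\Big)\le\Phi\,\Big(\frac\Phi\Lambda\Big)^{2^{17}\rho/m}.$$

*Proof.* Process the hidden layers in the order $\ell=1,\dots,L-1$, using Section 3.3 with the weights from Lemma 2. When layer $\ell$ is processed, its activations on the training set and its outgoing matrix $W_{\ell+1}$ are still the original ones.

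By (3), this step preserves the current Frobenius norm of $W_\ell$. Each singular value of $V=W_{\ell+1}U$ is at most the corresponding singular value of $W_{\ell+1}$. Lemma 2 therefore gives
$$\|W'_{\ell+1}\|_F^2\le\|W_{\ell+1}\|_F^2\Big(1+2^{17}\frac\rho m\tau_{\ell+1}\Big).$$
Multiplying over the layers and taking square roots proves the first inequality.

For the second, use $\tau\le-\log(1-\tau)$ and (1):
$$\sum_{\ell=1}^L\tau_\ell\le2\log\frac{\prod_\ell\|W_\ell\|_F}{\prod_\ell\|W_\ell\|_2}\le2\log\frac\Phi\Lambda.\qquad∎ \tag{8}$$

**Theorem 2.** *For all $n\ge2$, $L\ge2$ and $m\ge2^{18}n$,*
$$\Gamma(n,L,m)\le2^{16}\,\frac nm\,\min\{L-1,\ 12\log n\}.$$
*In addition, $\Gamma(n,L,m)=0$ for every $m\ge n^2$.*

*Proof.* By Lemma 4, the infimum defining $\Phi_{L,\infty}$ may be restricted to networks with $\Phi\le n^6\Lambda$. For these, (8) gives $\sum_\ell\tau_\ell\le12\log n$. Also $\tau_\ell\le1$ for each $\ell$. Apply Theorem 1 with $\rho=n$ and take the infimum.

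The last statement follows from the Carathéodory argument used by Jacot et al. (2022). In Section 3.3, the pairs $(u_ju_j^T,c_j)$ lie in a space of dimension $\rho(\rho+1)/2+1\le n^2$. Their sum is thus a nonnegative combination of at most $n^2$ of them. For these weights $M=I$, and neither norm in (3) increases. ∎

### 5.2 Our Main Theorem on Necessary Width

A lower bound that is uniform in depth must prevent the extra layers from compensating for the missing neurons. We use a seminorm that the ReLU cannot increase, which reduces every interpolating network to a representation as in Lemma 5.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $L\ge2$ and $n\le m\le cn^2$,*
$$\Gamma(n,L,m)\ge c\,n/m.$$

*Proof.* Put $r=\lfloor n/(8K)\rfloor$ and $\Delta=\lceil2m/r\rceil$. For small enough $c$, the hypothesis gives $r\ge n/(16K)$ and $\Delta\le3m/r\le r$. Construct $G$, $\mathcal E$ and $Y$ as in (5). Then $|G|=r\Delta\ge2m$. The output space of the networks is $\mathcal E$, identified isometrically with $\mathbb R^{2r}$.

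*The dataset.* There are $2q$ pairs of inputs, indexed by $\alpha=(i,\omega)\in[q]\times\{\pm1\}$. The input space has one coordinate for each $\alpha$ and one more coordinate, indexed by $0$. For a parameter $\eta>0$ and $t\in\{0,1\}$, set
$$x_{\alpha,t}=t\,e_0+\eta^{-(L-1)}e_\alpha,\qquad y_{\alpha,t}=\frac1{|G|}\sum_{e\in G}|t-\beta_{e,\alpha}|\,\hat z_e,$$
where $\beta_{e,(i,\omega)}=(1-\omega z_e(i))/2\in\{0,1\}$. The number of points is $4q=8Kr\le n$. If $Y_i$ denotes column $i$ of $Y$, then
$$y_{(i,\omega),1}-y_{(i,\omega),0}=\omega Y_i. \tag{9}$$

*A wide interpolant.* Let each of the first $L-2$ hidden layers have weight matrix $\mathrm{diag}(1,\eta,\dots,\eta)$ and zero bias. Together they map $x_{\alpha,t}$ to $te_0+\eta^{-1}e_\alpha$.

In the last hidden layer use two neurons for each $e\in G$. They have incoming weights $\pm(e_0-\eta\sum_\alpha\beta_{e,\alpha}e_\alpha)$, zero biases, and the common outgoing vector $\hat z_e/|G|$. Their activations sum to $|t-\beta_{e,\alpha}|$, so the network interpolates.

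The squared Frobenius norms of the last two matrices are at most $2|G|(1+2q\eta^2)$ and $2/|G|$. Hence
$$\Phi_{L,\infty}\le2(1+2q\eta^2)^{(L-1)/2}. \tag{10}$$

*Every narrow interpolant.* For a real function $h$ on the inputs, put $d_\alpha(h)=h(x_{\alpha,1})-h(x_{\alpha,0})$. Let $\mathcal N(h)$ be the length of the smallest interval that contains $0$ and all the $d_\alpha(h)$. This is a seminorm, and it vanishes on constants.

The number $d_\alpha(\sigma\circ h)$ lies between $0$ and $d_\alpha(h)$, so $\mathcal N(\sigma\circ h)\le\mathcal N(h)$. On the input coordinates, $\mathcal N$ equals $1$ for coordinate $0$ and vanishes for the others.

Take any interpolating network of width at most $m$, and let $\nu_\ell$ be the vector of the seminorms of its neurons in layer $\ell$. The triangle and Cauchy–Schwarz inequalities give
$$|\nu_0|=1,\qquad|\nu_\ell|\le\|W_\ell\|_F\,|\nu_{\ell-1}|.$$
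Let $\phi_j$ be the neurons of the last hidden layer, and let $o_j\in\mathcal E$ be the columns of $W_L$. By (9),
$$2Y_i=\sum_jo_j\big(d_{(i,+1)}(\phi_j)-d_{(i,-1)}(\phi_j)\big).$$
The coefficient of $o_j$ has magnitude at most $\mathcal N(\phi_j)$. Thus $Y=\sum_jv_jg_j^T$ with $v_j=\mathcal N(\phi_j)o_j/2$ and $g_j\in[-1,1]^q$. Lemma 5 yields
$$1+\frac c\Delta\le\sum_j|v_j|\le\frac12\|W_L\|_F\,|\nu_{L-1}|\le\frac\Phi2.$$

This bound does not depend on $\eta$. Comparing it with (10) and letting $\eta\to0$ gives $\Gamma(n,L,m)\ge\log(1+c/\Delta)$. Finally, $\Delta=O(m/n)$. ∎

### 5.3 Margins and Weight Decay

For binary labels $t_i\in\{\pm1\}$ with both classes present, let $\gamma_{L,m}$ be the supremum of $\min_it_if(x_i)/\Phi$ over scalar-output networks of depth $L$, width at most $m$ and positive norm.

**Corollary 1.** *Let $m\ge2^{18}n$ and $\mu=2^{20}(n/m)\min\{L,\log n\}$.*

1. *The normalized margins satisfy $\gamma_{L,m}\ge e^{-\mu}\gamma_{L,\infty}$.*
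2. *Let $\lambda>0$, and let $\mathcal L$ be any nonnegative function of the training outputs. The infimum of $\mathcal L+\lambda\sum_\ell\|W_\ell\|_F^2$ at width $m$ is at most $e^{2\mu/L}$ times its infimum over all widths.*

*Proof.* Take any network and regard its training outputs as labels. If they are not all equal, Theorem 2 reproduces them at width $m$ with infimal norm at most $e^\mu\Phi$. This proves part 1, since a positive margin requires outputs that are not all equal. Together with (2), it also proves part 2 in this case. Constant outputs are reproduced with zero weights. ∎

Let $m^*(n,L,\epsilon)$ be the least $m$ such that $R_{L,m}\le(1+\epsilon)R_{L,\infty}$ for every dataset of at most $n$ points.

**Corollary 2.** *For all $n\ge2$, $L\ge2$ and $0<\epsilon\le1$, with $w=n+\min\{n^2,n/(\epsilon L)\}$,*
$$c\,w\le m^*(n,L,\epsilon)\le C\,w\,\min\{L,\log n\}.$$

*Proof.* By (2), the defining condition is $\Gamma(n,L,m)\le\frac L2\log(1+\epsilon)$. The right side lies between $\epsilon L/4$ and $\epsilon L/2$, so the upper bound follows from Theorem 2.

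For the lower bound, $n$ affinely independent labels require $n-1$ neurons in the last hidden layer. Thus $m^*\ge n-1$, and $m'=\max\{m^*,n\}$ is at most $2m^*$. Either $m'>cn^2$, or Theorem 3 gives $cn/m'\le\epsilon L/2$. ∎

## 6 Conclusion

A number of neurons per layer that is nearly linear in the sample size attains the infinite-width norm and margin up to any fixed accuracy, and this number does not grow with depth. For weight decay, the worst-case price of a width limit falls in inverse proportion to the depth, up to a logarithmic factor.

Several questions remain. The bounds differ by the factor $\min\{L,\log n\}$, and we have not optimized the constants. The lower bound uses order $n$ outputs and inputs of very different scales, so scalar outputs or well-conditioned data might need fewer neurons. Our proofs also rely on unpenalized biases. Without biases, a single neuron cannot carry a signed signal through many layers, and Lemma 4 would need a replacement.
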